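\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Tight Lower Bounds for Decentralized Learning\\ with Arbitrary Adaptive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

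\begin{abstract}
Adaptive decentralized algorithms such as AdaMDOS and AdaMDOF multiply a gradient estimator by the inverse of a local adaptive matrix, and their guarantees do not depend on how the matrices are generated. We determine how good a guarantee of this kind can be. Let the matrices vary arbitrarily, with eigenvalues in $[\rho,\kappa\rho]$. We prove that every algorithm of this form, whatever its estimator, momentum, step sizes or line search, needs $\Omega(\kappa^{3/2}\epsilon^{-3})$ samples to find an $\epsilon$-stationary point of a nonconvex stochastic problem, even when every sample function is smooth. It needs $\Omega(\kappa\sqrt{mn}\,\epsilon^{-2})$ samples for an average-smooth finite sum with $n$ terms on each of $m$ nodes. It also needs $\Omega(\kappa\epsilon^{-2}/\sqrt{1-\nu})$ communication rounds on a ring with spectral gap $1-\nu$. For linear estimators, diagonal matrices already force all three bounds. A single algorithm attains their leading terms up to universal constants. Thus arbitrary adaptive matrices cost exactly as much as tightening the accuracy from $\epsilon$ to $\epsilon/\sqrt\kappa$.
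\end{abstract}

\section{Introduction}
In decentralized learning, $m$ nodes train one model while communicating only with their neighbors in a network. We consider the nonconvex \textbf{stochastic} problem
\begin{align}\label{eq:sto}
\min_{x\in\R^d}\ F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\E_{\xi\sim\mathcal D^i}\,f^i(x;\xi),
\end{align}
and the nonconvex \textbf{finite-sum} problem
\begin{align}\label{eq:fin}
\min_{x\in\R^d}\ F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\frac1n\sum_{\xi=1}^n f^i(x;\xi).
\end{align}
The goal is a point with $\E\|\nabla F(x)\|\le\epsilon$.

\citet{hz} proposed AdaMDOS for Problem~\eqref{eq:sto} and AdaMDOF for Problem~\eqref{eq:fin}. Both use the update
\begin{align}\label{eq:hz}
x^i_{t+1}=(1-\eta)x^i_t+\eta\sum_jW_{ij}x^j_t-\gamma\eta\,(A^i_t)^{-1}w^i_t ,
\end{align}
where $W$ is a mixing matrix and $w^i_t$ is a gradient estimator. Their analysis is \emph{unified}: each node may choose any matrices $A^i_t\succeq\rho I$, and the bound on the gradient norm is proportional to the root mean square of $\|A^i_t\|/\rho$. For eigenvalues in $[\rho,\kappa\rho]$, the stated sample complexities become $O(\kappa^3\epsilon^{-3})$ and $O(\kappa^2\sqrt n\,\epsilon^{-2})$ per node. The factor $\kappa$ matters. For their Adam-like matrices it is one plus the gradient bound divided by $\rho$, and $\rho$ is usually a tiny safeguard.

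\begin{table}[t]
\centering
\caption{Leading terms of the \textbf{sample} and \textbf{communication} complexities for $L=\Delta=\sigma=1$ and $n\ge m$. The bounds of \citet{hz} are quoted as stated there, without their dependence on $\nu$. Our lower bounds concern the algorithms of Definition~\ref{def:mod}. The symbol $\dagger$ marks lower bounds under average smoothness.}
\label{tab:1}
\medskip
\small
\begin{tabular}{c|l|c|c}
\hline
\textbf{Problem}&\textbf{Result}&\textbf{Samples per node}&\textbf{Rounds}\\ \hline
Stochastic&AdaMDOS \citep{hz}&$O(\kappa^3\epsilon^{-3})$&$O(\kappa^3\epsilon^{-3})$\\
&\citet{arj,yuan}&$\Omega(\epsilon^{-3}/m)^\dagger$&$\Omega(\epsilon^{-2}/\sqrt{1-\nu})$\\
&Theorems~\ref{th:sto}, \ref{th:com}, \ref{th:up}&$\Theta(\kappa^{3/2}\epsilon^{-3}/m)$&$\Theta(\kappa\epsilon^{-2}/\sqrt{1-\nu})$\\ \hline
Finite-sum&AdaMDOF \citep{hz}&$O(\kappa^2\sqrt n\,\epsilon^{-2})$&$O(\kappa^2\epsilon^{-2})$\\
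&Scaled SARAH, $m=1$ \citep{sad}&$O(\kappa\sqrt n\,\epsilon^{-2})$&--\\
&\citet{fang,yuan}&$\Omega(\sqrt{n/m}\,\epsilon^{-2})^\dagger$&$\Omega(\epsilon^{-2}/\sqrt{1-\nu})$\\
&Theorems~\ref{th:fin}, \ref{th:com}, \ref{th:up}&$\Theta(\kappa\sqrt{n/m}\,\epsilon^{-2})^\dagger$&$\Theta(\kappa\epsilon^{-2}/\sqrt{1-\nu})$\\ \hline
\end{tabular}
\end{table}

The standard lower bounds \citep{fang,arj} say nothing about $\kappa$, because they concern algorithms that need not use the matrices at all. They leave open that a better estimator or a line search would make the unified guarantee free. This raises the following question:
\begin{center}
\fbox{\parbox{0.85\textwidth}{\emph{What are the best sample and communication complexities that can be guaranteed for all adaptive matrices with eigenvalues in $[\rho,\kappa\rho]$?}}}
\end{center}
We answer it for \emph{modular} algorithms. These keep only one feature of~\eqref{eq:hz}: directions are computed from oracle information, and they reach the iterates through an adaptive matrix. Our contributions are as follows (see Table~\ref{tab:1}).
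\begin{itemize}
\item[(1)] For Problem~\eqref{eq:sto}, every randomized modular algorithm needs $\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ samples. The hard instance has smooth sample functions, as \citet{hz} assume, and surely bounded noise.
\item[(2)] Every such algorithm needs $\Omega(\kappa\sqrt{mn}\,L\Delta\epsilon^{-2})$ samples for Problem~\eqref{eq:fin} under average smoothness, and $\Omega(\kappa L\Delta\epsilon^{-2}/\sqrt{1-\nu})$ rounds on a ring for either problem.
\item[(3)] If the directions are linear combinations of gradients, as in AdaMDOS and AdaMDOF, all three bounds hold with \emph{diagonal} matrices.
\item[(4)] One algorithm matches the three bounds. Hence the root mean square of $\|A^i_t\|/\rho$ can be replaced by the square root of its mean, and by no smaller power.
\end{itemize}

\section{Related Works}
This section reviews the closest results and the ideas that we borrow.

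\subsection{Decentralized Optimization}
Gradient tracking was combined with recursive variance reduction by \citet{sun} and \citet{xin}. \citet{luo} added accelerated gossip and obtained $O(mn+\sqrt{mn}\,\epsilon^{-2})$ samples in $O(\epsilon^{-2}/\sqrt{1-\nu})$ rounds. Our upper bound uses this design with local adaptive matrices. Lower bounds on rounds split a chain function between two distant groups of nodes \citep{sca,lu,yuan}, and we split ours in the same way.

Nonconvex chains and their random rotation come from \citet{car}, and chains that advance with small probability come from \citet{arj}. \citet{peng} proved finite-sum lower bounds under individual smoothness. Their idea of spreading a weak signal over many components is related to the masking in Appendix~\ref{app:sto}. Chain links with gradients of size $\epsilon/\sqrt\kappa$ also occur in minimax lower bounds \citep{zhou}, where $\kappa$ is a condition number of the objective.

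\subsection{Adaptive Gradient Methods}
Analyses that use only spectral bounds on the adaptive matrices include those of \citet{super} and \citet{guo}. Earlier adaptive decentralized methods are due to \citet{naz} and \citet{chen}. On one node, \citet{sad} proved the finite-sum bound $O(n+\kappa\sqrt n\,\epsilon^{-2})$, and we follow them in measuring descent in the norm of the adaptive matrix. They illustrate the factor $\kappa$ by an example in which the matrices are multiples of the identity. A line search removes the effect of such matrices.

The closest lower bound is that of \citet{kl}. They show that variable preconditioners can reduce conjugate gradients on a linear system to steepest descent. We use the description of the possible preconditioned directions given by them and by \citet{ney}. We know of no earlier lower bound that grows with the eigenvalue ratio of the adaptive matrices and holds for all gradient estimators.

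\section{Preliminaries}
\subsection{Notations}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The orthogonal projection onto a subspace $K$ is $\Pi_K$. An isometry is a matrix $U$ with $U^\top U=I$. A bar denotes an average over the nodes, as in $\bar x_t=\frac1m\sum_ix^i_t$. In Problem~\eqref{eq:fin}, $\E_\xi$ is the uniform average over $[n]$.

\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:s}
Every $\nabla f^i(\cdot;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Average Smoothness]\label{as:a}
For all $x,x'$, we have $\frac1m\sum_i\E_\xi\|\nabla f^i(x;\xi)-\nabla f^i(x';\xi)\|^2\le L^2\|x-x'\|^2$.
\end{assumption}
Let $L_{\rm loc}\in[L,\sqrt mL]$ be such that each of these $m$ expectations is at most $L_{\rm loc}^2\|x-x'\|^2$. Assumption~\ref{as:s} implies Assumption~\ref{as:a} with $L_{\rm loc}=L$.
\begin{assumption}[Sampling Oracle]\label{as:v}
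In Problem~\eqref{eq:sto}, samples are independent, and $\nabla f^i(x;\xi)$ has mean $\nabla f^i(x)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Initial Gap]\label{as:g}
All nodes start at $0$, and $F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Network]\label{as:n}
$W$ is symmetric and doubly stochastic, $W_{ij}=0$ for distinct non-adjacent nodes, and $\nu=\|W-\frac1m\mathbf 1\mathbf 1^\top\|<1$.
\end{assumption}
\begin{assumption}[Adaptive Matrices]\label{as:m}
Every adaptive matrix is symmetric and satisfies $\rho I\preceq A\preceq\kappa\rho I$. It may depend on the instance and on the run so far, but not on future samples.
\end{assumption}
Assumption~\ref{as:m} is the condition of \citet{hz} with an upper bound added. Our lower bounds therefore also apply to guarantees stated through averages of $\|A^i_t\|$. Assumptions~\ref{as:v}--\ref{as:m} are in force throughout.

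\section{Modular Adaptive Decentralized Algorithms}
This section defines the class covered by the lower bounds and gives an optimal member of it.

\subsection{The Algorithm Class}
\begin{definition}\label{def:mod}
In a \emph{modular} algorithm, each node has a \emph{record}, initially a random seed, and a list of \emph{stored points}, initially $0$. Every decision of a node is an arbitrary measurable function of its record. The node refers to stored points by their positions in the list, and their coordinates are not in the record. The operations are:
\begin{itemize}
\item \textsc{Step}: choose any $w\in\R^d$ and store $A^{-1}w$, where $A$ is the next adaptive matrix.
\item \textsc{Combine}: store a linear combination of stored points.
\item \textsc{Evaluate}: record the exact value of $F$ at a stored point.
\item \textsc{Sample}: choose finitely many stored points, and record $f^i(\cdot;\xi)$ and $\nabla f^i(\cdot;\xi)$ at all of them. Here $\xi$ is a fresh draw in Problem~\eqref{eq:sto} and a chosen index in Problem~\eqref{eq:fin}. This costs one sample.
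\item \textsc{Communicate}: all nodes send their records and stored points to their neighbors. This costs one round.
\end{itemize}
The first three operations are free. The algorithm is defined in every dimension $d$, and for fixed values of the other parameters its number of operations is bounded by a polynomial in $d$. Its output is a linear combination of stored points. It is \emph{linear} if each $w$ lies in the span of the gradients in the record.
\end{definition}

AdaMDOS and AdaMDOF are linear modular algorithms for all parameter choices, and so is Scaled SARAH. The class also allows momentum before or after preconditioning, accelerated gossip, line search and subspace search. Nonlinear estimators, such as signs or coordinatewise medians, are allowed too. The rule that generates $A$ may read the iterates, as the Barzilai--Borwein rule does.

\begin{remark}
The class excludes feeding the iterates back into $w$, and some such restriction is necessary. Otherwise a node could repeat $x\leftarrow x-\rho A^{-1}(x-x')$, which converges to any target $x'$ without samples or rounds. This would simply cancel the adaptive matrices.
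\end{remark}

\subsection{An Optimal Algorithm}
Algorithm~\ref{alg:1} combines local adaptive matrices with gradient tracking and the SPIDER estimator \citep{fang}. It mixes with the Chebyshev polynomial $\widehat W$ of $W$ \citep{sca}, of degree $O(\log(2L_{\rm loc}/L)/\sqrt{1-\nu})$, for which
\begin{align}\label{eq:cheb}
\widehat W=\widehat W^\top,\qquad \widehat W\mathbf 1=\mathbf 1,\qquad \big\|\widehat W-\tfrac1m\mathbf 1\mathbf 1^\top\big\|\le\frac{L}{2L_{\rm loc}}.
\end{align}

\begin{algorithm}[ht]
\caption{Variance-Reduced Gradient Tracking with Arbitrary Adaptive Matrices}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\gamma$, batch sizes $b_0,b$, and $k_0$. Set $x^i_0=0$.
\FOR{$t=0$ \textbf{to} $T-1$, on all nodes in parallel}
\STATE If $mb$ divides $t$, let $u^i_t$ be the mean of $b_0$ fresh stochastic gradients at $x^i_t$. In Problem~\eqref{eq:fin}, take $b_0=n$ and $u^i_t=\nabla f^i(x^i_t)$.
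\STATE Otherwise, $u^i_t=u^i_{t-1}+\frac1b\sum_\xi\big(\nabla f^i(x^i_t;\xi)-\nabla f^i(x^i_{t-1};\xi)\big)$, with $b$ independent samples.
\STATE $w_t=\widehat W(w_{t-1}+u_t-u_{t-1})$ if $t\ge1$, and $w_0=\widehat W^{k_0}u_0$.
\STATE Generate $A^i_t$, and set $x^i_{t+1}=\sum_j\widehat W_{ij}\big(x^j_t-\gamma(A^j_t)^{-1}w^j_t\big)$.
\ENDFOR
\STATE \textbf{Output:} $x^i_t$ for uniformly random $i\in[m]$ and $0\le t<T$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
This section states the results. The proofs are in the Appendix.

\subsection{Lower Bounds for Modular Algorithms}
All three bounds use one function. Let $\kappa\ge256$ and $q=\lfloor\kappa/256\rfloor$. Divide the \emph{links} $k\in[qH]$ into $H$ consecutive blocks $\cB_h$ of size $q$, and write $h(k)=\lceil k/q\rceil$. Take orthonormal vectors $\ve_h$ ($h\in[H]$) and $\vv_k$ ($k\in[qH]$), and put
\[
\va_h=\ve_h-\frac1{\sqrt q}\sum_{k\in\cB_h}\vv_k,\qquad y_h=\langle\va_h,x\rangle,\qquad z_h=\langle\ve_h,x\rangle,\qquad s_k=\sqrt q\,\langle\vv_k,x\rangle,\qquad y_0=1.
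\]
Let $\psi(y)=\frac12\min(y,0)^2-\arctan y$. Let $\chi(y)$ equal $1$ for $y\le0$, $(1+\cos\pi y)/2$ on $[0,1]$, and $0$ for $y\ge1$. Define
\begin{align}\label{eq:phi}
\Phi(x)=\sum_{h=1}^H\Big[\psi(y_h)+\chi(y_{h-1})(1+\sin z_h)\Big]-\frac1q\sum_{k=1}^{qH}\sin s_k .
\end{align}
The gradient of $\Phi$ stays large until $y_1,\dots,y_H$ have all moved. An adaptive matrix can hold $y_h$ at zero unless $w$ is within an angle $O(\kappa^{-1/2})$ of $\pm\va_h$. To aim this well, the algorithm must know all $q$ vectors $\vv_k$ of the block. The gradients reveal these one at a time, each with a coefficient of only $O(\kappa^{-1/2})$. So the algorithm must traverse $qH$ faint links while the gradient norm stays of order one.

We say that a modular algorithm \emph{fails} on a class of instances if the class contains an instance, and Assumption~\ref{as:m} allows a rule for the matrices, such that
\[
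\mathbb P\big(\|\nabla F(x)\|\ge2\epsilon\text{ for every linear combination $x$ of stored points}\big)\ge\tfrac34 .
\]
Its output then has $\E\|\nabla F(x)\|>\epsilon$. \emph{For a linear algorithm, we also require that the matrices be diagonal} and depend only on the instance, the node, the samples used and the number of rounds so far. Below, $c>0$ is a universal constant and $\kappa\ge256$.

\begin{theorem}\label{th:sto}
Let $\epsilon\le c\min\{\sigma,L\Delta/(\sqrt\kappa\,\sigma)\}$. On any network, every modular algorithm that uses at most
\[
c\,\kappa^{3/2}L\Delta\sigma\epsilon^{-3}
\]
samples in total fails on Problem~\eqref{eq:sto} under Assumption~\ref{as:s}. This holds even if $\|\nabla f^i(x;\xi)-\nabla F(x)\|\le\sigma$ for all $i,x,\xi$.
\end{theorem}

\begin{remark}\label{re:bv}
Shrinking all steps by $\kappa$ would explain only a factor $\kappa$. The further factor $\sqrt\kappa$ arises because gradients must be estimated to accuracy $\epsilon/\sqrt\kappa$. If only the means $f^i$ are required to be $L$-smooth, the same construction gives $\Omega(\kappa^2L\Delta\sigma^2\epsilon^{-4})$ for $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$.
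\end{remark}

\begin{theorem}\label{th:fin}
Let $\epsilon^2\le cL\Delta/\sqrt{mn}$. On any network, every modular algorithm that uses at most $c\,\kappa\sqrt{mn}\,L\Delta\epsilon^{-2}$ samples in total fails on Problem~\eqref{eq:fin} under Assumption~\ref{as:a}.
\end{theorem}

\begin{theorem}\label{th:com}
Let $\epsilon^2\le cL\Delta$, and let the network be a ring of $m\ge4$ nodes with weights $1/3$. Every modular algorithm that uses at most $c\,\kappa L\Delta\epsilon^{-2}/\sqrt{1-\nu}$ rounds fails on Problems~\eqref{eq:sto} and~\eqref{eq:fin} under Assumption~\ref{as:s}, even with exact local gradients.
\end{theorem}

\subsection{Convergence Properties of Algorithm~\ref{alg:1}}
Let $\zeta^2=\frac1m\sum_i\|\nabla f^i(0)\|^2$. Put $\sigma_0^2=\sigma^2/b_0$ in Problem~\eqref{eq:sto} and $\sigma_0=0$ in Problem~\eqref{eq:fin}.

\begin{theorem}\label{th:up}
Under Assumption~\ref{as:a}, run Algorithm~\ref{alg:1} with $\gamma=\rho/(30L)$, $b=\lceil\sqrt{b_0/m}\rceil$ and $k_0\ge\log_4\big(1+(\zeta^2+\sigma_0^2)/(L\Delta)\big)$. Then, even without an upper bound on the matrices $A^i_t\succeq\rho I$,
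\[
\frac1{Tm}\sum_{t<T}\sum_{i}\E\big[\|\nabla F(x^i_t)\|+L\|x^i_t-\bar x_t\|\big]\le\sqrt{\frac{144L\Delta}{T}+\frac{54\sigma_0^2}{m}}\ \sqrt{\frac1{Tm}\sum_{t<T}\sum_i\frac{\E\|A^i_t\|}{\rho}} .
\]
\end{theorem}

\begin{remark}
Take $T=\lceil288\kappa L\Delta/\epsilon^2\rceil$, and in Problem~\eqref{eq:sto} take $b_0=\lceil108\kappa\sigma^2/(m\epsilon^2)\rceil$. The bound is then at most $\epsilon$. Each node uses at most $b_0+2bT$ samples, which for the two problems is
\[
O\Big(1+\frac{\kappa\sigma^2}{m\epsilon^2}+\frac{\kappa L\Delta}{\epsilon^2}+\frac{\kappa^{3/2}L\Delta\sigma}{m\epsilon^3}\Big)
\qquad\text{and}\qquad
O\Big(n+\Big(1+\sqrt{\frac nm}\Big)\frac{\kappa L\Delta}{\epsilon^2}\Big).
\]
For small $\epsilon$, these match Theorem~\ref{th:sto} and, when $n\ge m$, Theorem~\ref{th:fin}. Under Assumption~\ref{as:s}, the number of rounds is $O((T+k_0)/\sqrt{1-\nu})$. Since $k_0$ need not grow as $\epsilon\to0$, this matches Theorem~\ref{th:com}.
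\end{remark}

\section{Conclusion}
We determined the leading sample and communication complexities of modular algorithms that must work with arbitrary adaptive matrices. Each equals the classical complexity at accuracy $\epsilon/\sqrt\kappa$. The factors $\kappa^3$ and $\kappa^2$ in the guarantees of AdaMDOS and AdaMDOF can therefore be lowered to $\kappa^{3/2}$ and $\kappa$. Under the assumptions of our theorems, any further gain within this class must use more about the matrices than their eigenvalue range. For linear estimators, it must also use more than their being diagonal.

Our bounds are worst cases over the matrices, so a specific rule such as Adam's may do better. We also leave open the finite-sum sample complexity under Assumption~\ref{as:s}, and the case of nonlinear estimators with diagonal matrices.

\appendix
\section{Appendix}
We begin with notation and four lemmas shared by the lower bounds.

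Let $\R^{d_0}$ have an orthonormal basis consisting of the vectors $\ve_h$ and $\vv_k$, together with \emph{masks} $\vp_{k,j}$ for $k\in[qH]$ and $j\in[M]$. Masks are needed only for Theorem~\ref{th:sto}, and elsewhere $M=0$. Put $\alpha_k=1-\cos s_k$ and
\[
K_k=\Span\big(\{\ve_h:h\le h(k)\}\cup\{\vv_l:l<k\}\big),\qquad S_k=(K_k+\R\vv_k)\cap\va_{h(k)}^\perp .
\]
Both sequences of subspaces increase with $k$. A \emph{level} is a pair $(K,S)$ of the form
\begin{align}\label{eq:level}
\begin{split}
K&=K_k+\Span\{\vp_{l,j}:l<k,\ j\in\cJ\}+\Span\{\vv_k+\lambda\varsigma_j\vp_{k,j}:j\in\cJ'\},\\
S&=S_k+\Span\{\vp_{l,j}:l\in[qH],\ j\in\cJ\},
\end{split}
\end{align}
where $\cJ'\subseteq\cJ\subseteq[M]$, $\varsigma_j\in\{\pm1\}$, $\lambda>0$ and $|\cJ'|\le\lambda^2/16$. The space $K$ will contain the gradients seen so far, and $S$ will contain the stored points. Note that $y_H=0$ on $S$.

\begin{lemma}\label{le:phi}
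The function $\Phi$ in~\eqref{eq:phi} has the following properties.
\begin{itemize}
\item[(i)] It is $43$-smooth, and $\Phi(0)-\inf\Phi\le4H$.
\item[(ii)] If $y_H=0$, then $\|\nabla\Phi(x)\|\ge1/2$.
\item[(iii)] If $x\in S_k$, then $\nabla\Phi(x)\in K_k+q^{-1/2}\alpha_k\vv_k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $\psi$ is $2$-smooth. Each term $\chi(y_{h-1})(1+\sin z_h)$ has smoothness constant at most $\pi^2+\pi/2\le12$, and these terms use disjoint pairs of variables. So the first sum is $14$-smooth in $(y,z)$. The map $x\mapsto(y_h,z_h)_{h\in[H]}$ has squared norm at most $3$, and the last term of $\Phi$ is $1$-smooth in $x$. This gives the constant $43$. Also, $\Phi(0)\le H$ and $\Phi\ge-(\pi/2+1)H$.

For the other claims, let $c_h=\psi'(y_h)+\chi'(y_h)(1+\sin z_{h+1})$, with the second term omitted for $h=H$. Then
\[
\nabla\Phi(x)=\sum_h\Big[c_h\va_h+\chi(y_{h-1})\cos(z_h)\,\ve_h-q^{-1/2}\sum_{l\in\cB_h}\cos(s_l)\,\vv_l\Big].
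\]
(ii) Take the first $h$ with $y_h<1$. Then $\chi(y_{h-1})=0$. Since $\chi'\le0$,
\[
\langle\nabla\Phi(x),\ve_h\rangle=c_h\le\min(y_h,0)-(1+y_h^2)^{-1}\le-1/2 .
\]
(iii) The brackets with $h<h(k)$ lie in $K_k$. For $h\ge h(k)$ we have $y_h=0$ and $c_h=-1$, so the bracket equals
\[
\big(\chi(y_{h-1})\cos z_h-1\big)\ve_h+q^{-1/2}\sum_{l\in\cB_h}\alpha_l\vv_l .
\]
Here $\alpha_l=0$ for $l>k$. For $h>h(k)$ the first coefficient also vanishes, because $y_{h-1}=z_h=0$.
\end{proof}

\begin{lemma}\label{le:full}
Let $(K,S)$ be a level and $U:\R^{d_0}\to\R^d$ an isometry. Write $w=Uw_1+Uw_2+w_3$ with $w_1\in K$, $w_2\perp K$ and $U^\top w_3=0$. If $\|w_2\|\le\|w_3\|$, then there is a symmetric $P$ with $\kappa^{-1}I\preceq P\preceq I$ and
\[
Pw=\tfrac14\big(U\Pi_Sw_1+w_3\big).
\]
\end{lemma}
\begin{proof}
Let $E=K_k+\R\vv_k+\Span\{\vp_{l,j}:l\in[qH],\,j\in\cJ\}$ and $a=\Pi_E\va_{h(k)}$. Then $K\subseteq E$, $S=E\cap a^\perp$ and $1\le\|a\|^2\le2$. The vector $\vv_k-\lambda^{-1}\sum_{j\in\cJ'}\varsigma_j\vp_{k,j}$ is orthogonal to $K$, has squared norm at most $2$, and has inner product $-q^{-1/2}$ with $a$. Hence $\dist(a,K)^2\ge1/(2q)$, and
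\[
\|\Pi_Sw_1\|^2=\|w_1\|^2-\frac{\langle w_1,\Pi_Ka\rangle^2}{\|a\|^2}\ge\|w_1\|^2\,\frac{\dist(a,K)^2}{\|a\|^2}\ge\frac{\|w_1\|^2}{4q}.
\]
Put $g=U\Pi_Sw_1+w_3$. Using $\|w_2\|\le\|w_3\|$, we get $\|w\|^2\le4q\|g\|^2$ and
\[
\langle g,w\rangle=\|g\|^2+\langle\Pi_Sw_1,w_2\rangle\ge\|g\|^2/2 .
\]
Therefore
\[
\Big\langle\frac g4-w,\ \frac g4-\frac w\kappa\Big\rangle\le\Big(\frac1{16}-\frac18+\frac{4q}\kappa\Big)\|g\|^2\le0 .
\]
This says that $g/4$ lies in the ball with center $\frac{1+1/\kappa}2w$ and radius $\frac{1-1/\kappa}2\|w\|$. So $g/4=\frac{1+1/\kappa}2w+\tau Qw$, where $0\le\tau\le\frac{1-1/\kappa}2$ and $Q$ is a Householder reflection or the identity. Take $P=\frac{1+1/\kappa}2I+\tau Q$.
\end{proof}

\begin{lemma}\label{le:diag}
For $d=4qH2^M$, there is an isometry $U:\R^{d_0}\to\R^d$ with the following property. For every level $(K,S)$, some diagonal $P$ with $\kappa^{-1}I\preceq P\preceq I$ satisfies $U^\top PUK\subseteq S$.
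\end{lemma}
\begin{proof}
Let $X$ be uniform on $\{\pm\frac15,\pm\frac75\}$, so that $\E X=0$ and $\E X^2=1$. Let $\vartheta\in\{\pm1\}^M$ be uniform and independent of $X$. Identify $\R^d$ with the families $\varphi=(\varphi_l(X,\vartheta))_{l\in[qH]}$, with inner product $\sum_l\E[\varphi_l\varphi'_l]$. Pointwise multiplication is then a diagonal matrix. Let $U$ send
\[
\ve_h\text{ to $q^{-1/2}$ on each link of $\cB_h$},\qquad \vv_l\text{ to $X$ on link $l$},\qquad \vp_{l,j}\text{ to $\vartheta_j$ on link $l$},
\]
with zero on all other links. These images are orthonormal, and $U\va_h=q^{-1/2}(1-X)$ on the links of $\cB_h$.

Consider the level~\eqref{eq:level}. Call a link $l\in\cB_{h(k)}$ \emph{old} if $l<k$, and let $q'\le q-1$ be the number of old links. Put
\[
Y=\sum_{j\in\cJ'}\varsigma_j\vartheta_j,\qquad \beta(X)=1+(10q+50q')\,\mathbf 1\{X=\tfrac75\}\le60q .
\]
Let $P$ multiply link $l$ by
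\[
P_l=\begin{cases}1+25\cdot\mathbf 1\{X=\frac15\}&\text{if $l$ is old},\\ \beta(X)\big(1+\tau\sgn(1-X)\sgn Y\big)&\text{if }l=k,\\ 1&\text{otherwise},\end{cases}
\]
where $\sgn0=0$ and $\tau$ is chosen below. We must show that $PUS^\perp$ is orthogonal to $UK$.

The space $S^\perp$ is spanned by four kinds of vectors. For $\ve_h$ with $h>h(k)$, the supports are disjoint. For $\vv_l$ with $l>k$, we have $P_l=1$, and the elements of $UK$ are constant on link $l$. For $\vp_{l,j}$ with $j\notin\cJ$, neither $P$ nor any element of $UK$ depends on $\vartheta_j$.

It remains to test $PU\va_{h(k)}$ against the generators of $K$ in block $h(k)$.
\begin{itemize}
\item For $\vv_l$ with $l$ old, $\E[P_l(1-X)X]=-1+25\cdot\frac14\cdot\frac4{25}=0$. For $\vp_{l,j}$ with $l$ old, $\E[P_l(1-X)\vartheta_j]=0$.
\item For $\ve_{h(k)}$, the quantity $\E[P_l(1-X)]$ equals $6$ on old links, $1-q-5q'$ on link $k$, and $1$ on the other $q-q'-1$ links of the block. These sum to zero.
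\item For $\vv_k+\lambda\varsigma_j\vp_{k,j}$ with $j\in\cJ'$, symmetry gives
\[
\E\big[P_k(1-X)(X+\lambda\varsigma_j\vartheta_j)\big]=\E\big[\beta(X)(1-X)X\big]+\lambda\tau\,\E\big[\beta(X)|1-X|\big]\frac{\E|Y|}{|\cJ'|}.
\]
Choose $\tau$ to make this zero, and take $\tau=0$ if $\cJ'$ is empty.
\end{itemize}
By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{|\cJ'|/3}$ for nonempty $\cJ'$. So $|\tau|\le\frac75\sqrt{3|\cJ'|}/\lambda<0.61$. The entries of $P$ lie in $[0.39,97q]$, and their ratio is less than $256q\le\kappa$. Dividing $P$ by its largest entry finishes the proof.
\end{proof}

A \emph{base instance} is a possibly random instance on $\R^{d_0}$ whose global objective is $\Phi$. Let $\omega$ collect its randomness, the random samples and the seeds. A \emph{schedule} gives each node a level at each moment. The levels come from a chain of bounded length that depends only on $\omega$ and increases in both $K$ and $S$. Until the schedule \emph{expires}, we require:
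\begin{itemize}
\item[(S1)] The level of a node never decreases. After a round, it is at least the previous level of each neighbor.
\item[(S2)] If a node samples the base instance at points of its current $S$, the gradients lie in the $K$ that it has after the operation.
\item[(S3)] The level of a node, and expiry, are determined by the base instance, the number of rounds so far and the samples that the node has used.
\end{itemize}

Suppose that the base instance has smoothness constant $\ell$, in the sense under consideration. Given an isometry $U$, we present the algorithm with the functions
\begin{align}\label{eq:scale}
x\mapsto\frac{16\ell\epsilon^2}{L}\,f^i\Big(\frac{L}{4\ell\epsilon}U^\top x;\xi\Big),\qquad\text{where}\quad H=\Big\lfloor\frac{L\Delta}{64\ell\epsilon^2}\Big\rfloor .
\end{align}
They have smoothness constant $L$, their global objective has gap at most $\Delta$, and gradient norms are multiplied by $4\epsilon$.

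We define an \emph{ideal run} on these functions. For a linear algorithm, take $U$ from Lemma~\ref{le:diag} and use $A=\rho P^{-1}$ for the node's current level. For any other algorithm, take $U$ uniformly at random, independently of $\omega$. Let each \textsc{Step} store $(U\Pi_Sw_1+w_3)/(4\rho)$, in the notation of Lemma~\ref{le:full}, whether or not $\|w_2\|\le\|w_3\|$.

\begin{lemma}\label{le:run}
Let $H\ge1$. Until expiry, every stored point $x$ of the ideal run satisfies $U^\top x\in S$, where $(K,S)$ is the level of its node. If for every $U$ the schedule expires during the ideal run with probability at most $1/8$, then the algorithm fails on the instances~\eqref{eq:scale}.
\end{lemma}
\begin{proof}
The first claim follows by induction on the operations. For a linear algorithm, (S1) and (S2) place all recorded gradients in $UK$. Hence $w\in UK$, and Lemma~\ref{le:diag} applies. For any other algorithm, a \textsc{Step} stores a point with
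\begin{align}\label{eq:resp}
U^\top x=\tfrac1{4\rho}\,\Pi_S(U\Pi_K)^\top w\in S .
\end{align}
\textsc{Combine} and \textsc{Communicate} preserve the claim by linearity and (S1). The linear form $y_H$ vanishes on every $S$. So, without expiry, Lemma~\ref{le:phi}(ii) gives $\|\nabla F\|\ge2\epsilon$ at all linear combinations of stored points.

We next show that, for random $U$, admissible matrices reproduce the ideal run with high probability. Fix $\omega$ and a level $(K,S)$ of the chain. While the level of a node is at most $(K,S)$, its record and the vectors $U^\top x$ of its stored points are functions of $U\Pi_K$. This again follows by induction:
\begin{itemize}
\item \textsc{Step} is covered by~\eqref{eq:resp}, and \textsc{Communicate} by (S1).
\item \textsc{Combine} is linear, and function values depend only on $U^\top x$.
\item For \textsc{Sample}, the new level is determined by (S3). If it is at most $(K,S)$, then by (S2) each reply is $4\epsilon\,U\Pi_K$ times a gradient of the base instance.
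\end{itemize}

Consider the $t$-th \textsc{Step} that a given node makes at this level, with $w=0$ if there is none. Conditionally on $U\Pi_K$, the vector $w$ is fixed, and $U$ restricted to $K^\perp$ is a uniformly random isometry into $(UK)^\perp$. Unless $w_2=w_3=0$, the ratio $\|w_2\|^2/\|w_3\|^2$ is therefore distributed as $Z/Z'$. Here $Z$ and $Z'$ are independent chi-squared variables with $d_0-\dim K$ and $d-d_0$ degrees of freedom. Thus
\[
\mathbb P(\|w_2\|>\|w_3\|)\le\E e^{(Z-Z')/4}\le2^{d_0/2}(2/3)^{(d-d_0)/2}.
\]
The number of operations is polynomial in $d$. For large $d$, a union bound over nodes, levels and $t$ shows that, with probability at least $7/8$, every \textsc{Step} before expiry has $\|w_2\|\le\|w_3\|$.

Use $A=\rho P^{-1}$ from Lemma~\ref{le:full} whenever this inequality holds. Use $A=\rho I$ otherwise, and for both kinds of algorithm after expiry. By (S3), the rule does not use future samples. With probability at least $3/4$, the actual run equals the ideal run and the schedule does not expire. By averaging, this remains true for some fixed $U$ and some fixed base instance.
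\end{proof}

For the two sample bounds we merge all nodes into one, which can simulate any network.

\subsection{Lower Bound for Stochastic Optimization}\label{app:sto}
The following function places noise on the last active link and has dimension-free derivative bounds.

\begin{lemma}\label{le:mask}
For $s,r\in\R^{qH}$, let $\Sigma_k=\sum_{l>k}\alpha_l$ and $\Gamma(s,r)=\sum_ke^{-\Sigma_k}\alpha_k\sin r_k$. Then $\|\nabla\Gamma\|\le7$ and $\|\nabla^2\Gamma\|\le17$ everywhere.
\end{lemma}
\begin{proof}
Since $\alpha\le4(1-e^{-\alpha/2})$ on $[0,2]$, telescoping gives
\begin{align}\label{eq:tel}
\sum_k\alpha_ke^{-\Sigma_k/2}\le4\sum_k\big(e^{-\Sigma_k/2}-e^{-\Sigma_{k-1}/2}\big)\le4 .
\end{align}
Put $\theta_k=e^{-\Sigma_k}$ and $\phi_k=\alpha_k\sin r_k$. We have $\|\nabla\Sigma_k\|^2\le2\Sigma_k$ and $\|\nabla^2\Sigma_k\|\le1$, so
\[
\|\nabla\theta_k\|\le\sqrt{2\Sigma_k}\,e^{-\Sigma_k}\le e^{-\Sigma_k/2},\qquad \|\nabla^2\theta_k\|\le(1+2\Sigma_k)e^{-\Sigma_k}\le2e^{-\Sigma_k/2}.
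\]
The functions $\phi_k$ use disjoint variables and satisfy $|\phi_k|\le\alpha_k$, $\|\nabla\phi_k\|^2\le2\alpha_k$ and $\|\nabla^2\phi_k\|\le3$. With~\eqref{eq:tel}, we obtain
\begin{align*}
\|\nabla\Gamma\|&\le\Big\|\sum_k\theta_k\nabla\phi_k\Big\|+\sum_k\alpha_k\|\nabla\theta_k\|\le\sqrt8+4,\\
\|\nabla^2\Gamma\|&\le\Big\|\sum_k\theta_k\nabla^2\phi_k\Big\|+\sum_k\alpha_k\|\nabla^2\theta_k\|+2\Big\|\sum_k\nabla\phi_k\nabla\theta_k^\top\Big\|_{\rm F}\le3+8+2\sqrt8 .
\end{align*}
The Frobenius norm is at most $\sqrt8$ because the vectors $\nabla\phi_k$ are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sto} and Remark~\ref{re:bv}]
Let $R=\lfloor q\sigma^2/(112\epsilon)^2\rfloor\ge1$, $\lambda=4\sqrt R$ and $M=8(RqH)^2$. Write $r^j=(\sqrt q\,\langle\vp_{k,j},x\rangle)_k$. On every node, let $\xi=(j,\varsigma)$ be uniform on $[M]\times\{\pm1\}$, and let
\[
f(x;\xi)=\Phi(x)+\frac{\varsigma\lambda}q\,\Gamma(s,r^j).
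\]
The mean is $\Phi$. By Lemma~\ref{le:mask}, every sample function has smoothness constant at most $43+17\lambda\le\ell:=28\lambda$. The gradient noise is at most $7\lambda/\sqrt q$. After the scaling~\eqref{eq:scale}, it is at most $112\epsilon\sqrt{R/q}\le\sigma$.

Let $j_1,j_2,\dots$ be the indices drawn. The schedule expires if an index repeats or more than $RqH$ samples are drawn. After $t$ samples, its level is~\eqref{eq:level} with the signs drawn and
\[
k=\max\{1,\lceil t/R\rceil\},\qquad \cJ=\{j_1,\dots,j_t\},\qquad \cJ'=\{j_{t'}:(k-1)R<t'\le t\}.
\]
These levels increase with $t$, and $|\cJ'|\le R=\lambda^2/16$. So (S1) and (S3) hold.

To check (S2), let the $t$-th sample $(j,\varsigma)$ be evaluated at a point $x$ of the previous $S$, and let $k=\lceil t/R\rceil$. Since $j$ is new, $r^j=0$, and so the derivatives of $\Gamma$ in $s$ vanish. The component of $x$ orthogonal to the masks lies in $S_k$. Hence $\Sigma_k=0$, and Lemma~\ref{le:phi}(iii) gives
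\[
\nabla f(x;\xi)\in K_k+\Span\{\vp_{l,j}:l<k\}+q^{-1/2}\alpha_k\big(\vv_k+\lambda\varsigma\,\vp_{k,j}\big).
\]
This lies in the new $K$.

Within $RqH$ samples, an index repeats with probability at most $1/16$. By Lemma~\ref{le:run}, every algorithm with this budget fails. Since $\ell\le\sqrt q\,\sigma/\epsilon$, the condition on $\epsilon$ gives $H\ge\lfloor L\Delta/(64\sqrt q\,\sigma\epsilon)\rfloor\ge1$. As $q\ge\kappa/512$, we conclude that $RqH=\Omega(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$.

If only the mean must be smooth, take $\ell=43$ instead. Then $RqH=\Omega(\kappa^2L\Delta\sigma^2\epsilon^{-4})$.
\end{proof}

\subsection{Lower Bound for Finite-Sum Optimization}
\begin{proof}[Proof of Theorem~\ref{th:fin}]
Let $N=mn$, and let $\pi_1,\dots,\pi_{qH}$ be independent and uniform on $[N]$. Distribute the components
\[
f_j(x)=\Phi(x)+\frac1q\sum_k\big(N\mathbf 1\{\pi_k=j\}-1\big)(s_k-\sin s_k),\qquad j\in[N],
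\]
evenly over the nodes. Their mean is $\Phi$. The gradient of $(s_k-\sin s_k)/q$ is $q^{-1/2}\alpha_k\vv_k$, so
\[
\frac1N\sum_j\|\nabla f_j(x)-\nabla f_j(x')\|^2=\|\nabla\Phi(x)-\nabla\Phi(x')\|^2+\frac{N-1}q\sum_k\big(\alpha_k(x)-\alpha_k(x')\big)^2 .
\]
This is at most $(43^2+N)\|x-x'\|^2$. We may thus take $\ell=44\sqrt N$, and the condition on $\epsilon$ gives $H\ge1$.

The schedule starts at $(K_1,S_1)$. It leaves $(K_k,S_k)$ for $(K_{k+1},S_{k+1})$ when the index $\pi_k$ is sampled, and it expires on leaving level $qH$. For $x\in S_k$, Lemma~\ref{le:phi}(iii) gives
\[
\nabla f_j(x)\in K_k+N\mathbf 1\{\pi_k=j\}\,q^{-1/2}\alpha_k\vv_k .
\]
So (S1)--(S3) hold.

Condition on $U$, the seeds and $\pi_1,\dots,\pi_{k-1}$. On $S_{k'}$ we have $s_l=0$ for all $l>k'$. Therefore, until $\pi_k$ is sampled at level $k$, the ideal run does not depend on $\pi_k,\pi_{k+1},\dots$. In particular, the indices tried at level $k$ follow a fixed sequence up to the first hit. Call level $k$ \emph{short} if it is left after at most $N/16$ samples. This has probability at most $1/16$.

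Expiry within $NqH/32$ samples requires at least $qH/2$ short levels. By Markov's inequality, it has probability at most $1/8$. Lemma~\ref{le:run} applies, and $NqH/32=\Omega(\kappa\sqrt N\,L\Delta\epsilon^{-2})$.
\end{proof}

\subsection{Lower Bound for Communication}
\begin{proof}[Proof of Theorem~\ref{th:com}]
Choose two opposite arcs $I_0,I_1$ of $\lceil m/4\rceil$ nodes each, at distance $D=\lfloor m/2\rfloor-\lceil m/4\rceil+1\ge m/6$. For $i\in I_j$, let
\[
f^i(x)=\frac m{2\lceil m/4\rceil}\Big[\Phi(x)-\frac1q\sum_k(-1)^{k+j}(s_k-\sin s_k)\Big],
\]
and let $f^i=0$ on the other nodes. All sample functions of node $i$ equal $f^i$. The global objective is $\Phi$, and we may take $\ell=88$. The condition on $\epsilon$ gives $H\ge4$. By Lemma~\ref{le:phi}(iii),
\begin{align}\label{eq:hide}
\nabla f^i(S_k)\subseteq K_k\qquad\text{whenever $i\in I_j$ and $k\equiv j\pmod 2$.}
\end{align}

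Let $\Lambda_j(t)$ be the largest integer at most $2+t/D$ that is congruent to $j$ modulo $2$. After $t$ rounds, give node $i$ the level $(K_k,S_k)$ with
\[
k=\max\big\{1,\ \Lambda_0(t-\dist(i,I_0)),\ \Lambda_1(t-\dist(i,I_1))\big\}.
\]
Property (S3) is clear, and (S1) holds because the distances change by at most one along an edge. For $i\in I_j$, we have $\Lambda_j(t)>t/D$, while the other two entries of the maximum are integers at most $1+t/D$. So $k=\Lambda_j(t)$, and~\eqref{eq:hide} gives (S2). The remaining nodes have zero gradients.

The levels satisfy $k\le qH$ for $t\le DqH/2$, and we let the schedule expire after that. Finally, $1-\nu=\frac43\sin^2(\pi/m)$, so $D=\Theta(1/\sqrt{1-\nu})$. Lemma~\ref{le:run} completes the proof.
\end{proof}

\subsection{Convergence Analysis of Algorithm~\ref{alg:1}}
\begin{proof}[Proof of Theorem~\ref{th:up}]
Put $\eta=1/(30L)$, $P^i_t=\rho(A^i_t)^{-1}\preceq I$ and $g^i_t=P^i_tw^i_t$. For a family $X=(X^i)_i$, write $X^\perp=(X^i-\bar X)_i$ and $|X|^2=\frac1m\sum_i\E\|X^i\|^2$. For a sequence of families, write $[X]^2=\sum_{t<T}|X_t|^2$. All these moments are finite by induction on $t$. Since $\widehat W$ preserves averages, $\bar w_t=\bar u_t$ and $\bar x_{t+1}=\bar x_t-\eta\bar g_t$.

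\emph{Consensus error.} By~\eqref{eq:cheb}, $|x_{t+1}^\perp|\le\frac L{2L_{\rm loc}}(|x_t^\perp|+\eta|g_t|)$. Let $C^2=\sum_{t\le T}|x^\perp_t|^2$. Since $x_0^\perp=0$, Minkowski's inequality gives
\[
L_{\rm loc}C\le L\eta[g].
\]
Let $\delta_t^2=\frac1m\sum_i\E\|\nabla f^i(x^i_{t+1};\xi)-\nabla f^i(x^i_t;\xi)\|^2$ with a fresh $\xi$. Passing through $\bar x_{t+1}$ and $\bar x_t$ gives $\delta_t\le L_{\rm loc}(|x^\perp_{t+1}|+|x^\perp_t|)+L\eta|g_t|$. Hence
\begin{align}\label{eq:Z}
Z:=\Big(\frac{T\sigma_0^2}m+\sum_{t<T}\delta_t^2\Big)^{1/2}\le\sigma_0\sqrt{T/m}+3L\eta[g].
\end{align}

\emph{Estimation error.} Let $e^i_t=u^i_t-\nabla f^i(x^i_t)$, and let $t_0\le t$ be the last multiple of $mb$. The error $e^i_t$ is a sum of martingale differences from the times $t_0,\dots,t$, and these are conditionally independent across nodes. Therefore
\begin{align}\label{eq:err}
|e_t|^2\le\sigma_0^2+\frac1b\sum_{t'=t_0}^{t-1}\delta_{t'}^2,\qquad \E\|\bar e_t\|^2=\frac{|e_t|^2}m,\qquad \sum_{t<T}\E\|\bar e_t\|^2\le Z^2 .
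\end{align}

\emph{Tracking error.} If $mb$ does not divide $t$, then $|u_t-u_{t-1}|\le\delta_{t-1}$. At each of the at most $T/m$ other times $1\le t<T$, inequality~\eqref{eq:err} gives
\[
|u_t-u_{t-1}|^2\le\sigma_0^2+2\delta_{t-1}^2+2|e_{t-1}|^2\le3\sigma_0^2+2\sum_{t'=t-mb}^{t-1}\delta_{t'}^2 .
\]
Thus $\sum_{1\le t<T}|u_t-u_{t-1}|^2\le3Z^2$. We also have $|w^\perp_t|\le\frac12|w^\perp_{t-1}|+\frac12|u_t-u_{t-1}|$ and $|w_0^\perp|^2\le4^{-k_0}(\zeta^2+\sigma_0^2)\le L\Delta$. It follows that $[w^\perp]\le2\sqrt{L\Delta}+\sqrt3Z$.

Now write
\[
r^i_t:=w^i_t-\nabla F(\bar x_t)=(w^i_t-\bar w_t)+\bar e_t+\frac1m\sum_j\big(\nabla f^j(x^j_t)-\nabla f^j(\bar x_t)\big).
\]
With~\eqref{eq:Z}, this gives $[r]\le[w^\perp]+Z+L_{\rm loc}C\le2\sqrt{L\Delta}+3\sigma_0\sqrt{T/m}+10L\eta[g]$. So
\begin{align}\label{eq:r}
[r]^2\le12L\Delta+27T\sigma_0^2/m+[g]^2/3 .
\end{align}

\emph{Descent.} Write $\|a\|_P^2=\langle a,Pa\rangle$. For $0\prec P\preceq I$,
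\[
2\langle a,Pw\rangle=\|a\|_P^2+\|w\|_P^2-\|w-a\|_P^2\ge\|a\|_P^2+\|Pw\|^2-\|w-a\|^2 .
\]
Apply this at each node, with $a=\nabla F(\bar x_t)$, in the smoothness inequality
\[
F(\bar x_{t+1})\le F(\bar x_t)-\frac\eta m\sum_i\langle\nabla F(\bar x_t),g^i_t\rangle+\frac{L\eta^2}{2m}\sum_i\|g^i_t\|^2 .
\]
Let $\Psi=\frac1m\sum_{t<T}\sum_i\E\|\nabla F(\bar x_t)\|^2_{P^i_t}$. Summing over $t$ gives $\Psi+(1-L\eta)[g]^2\le2\Delta/\eta+[r]^2$. By~\eqref{eq:r},
\begin{align}\label{eq:psi}
\Psi+[g]^2/2\le72L\Delta+27T\sigma_0^2/m .
\end{align}

Finally, let $\bar\kappa=\frac1{Tm}\sum_{t<T}\sum_i\E\|A^i_t\|/\rho\ge1$. We have
\[
\|\nabla F(x^i_t)\|\le\sqrt{\|A^i_t\|/\rho}\;\|\nabla F(\bar x_t)\|_{P^i_t}+L\|x^i_t-\bar x_t\|,
\]
and $2LC\le[g]/15$. By the Cauchy--Schwarz inequality, the left side of the theorem is at most
\[
\frac{\sqrt{\bar\kappa\Psi}+[g]/15}{\sqrt T}\le\sqrt{\frac{2\bar\kappa\,(\Psi+[g]^2/2)}T}.
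\]
Inserting~\eqref{eq:psi} proves the claim.
\end{proof}

\end{document}
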